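\documentclass[prd,aps,eqsecnum,nofootinbib,notitlepage,11pt]{revtex4-1}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]

\newcommand{\BE}{\mathbb{E}}\newcommand{\BC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{N}}\newcommand{\CO}{\mathcal{O}}
\newcommand{\e}{\mathrm{e}}\newcommand{\ri}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}\newcommand{\bra}[1]{\langle#1|}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\vA}{\bm{A}}\newcommand{\vB}{\bm{B}}\newcommand{\vD}{\bm{D}}
\newcommand{\vE}{\bm{E}}\newcommand{\vI}{\bm{I}}\newcommand{\vJ}{\bm{J}}
\newcommand{\vK}{\bm{K}}\newcommand{\vL}{\bm{L}}\newcommand{\vQ}{\bm{Q}}
\newcommand{\vR}{\bm{R}}\newcommand{\vS}{\bm{S}}\newcommand{\vU}{\bm{U}}
\newcommand{\vV}{\bm{V}}\newcommand{\vW}{\bm{W}}\newcommand{\vZ}{\bm{Z}}
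\newcommand{\vPi}{\bm{\Pi}}\newcommand{\vLam}{\bm{\Lambda}}

\begin{document}

\title{Unitary designs from permutations via two-copy collisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short and elementary proof of the theorem of Chen, Bouland, Brand\~ao, Docter, Hayden, and Xu that random phased permutations can be lifted to approximate unitary $k$-designs. Their $N$-dimensional ensemble is a product of $\ell$ exponentials, each built from $m$ random phased permutations, with one more phased permutation at each end. At the first angle for which the empty word drops out of the exponential, we show that the diamond-norm error is $\CO(k^2/N+k^2/(2m)^{\ell})$ for all $k,m,\ell$. This implies the original bound $\CO(k^8\ell^8m^4\log^8(N)/N+k^4/m^{\ell})$. One operator inequality reduces $k$ copies to two, a scalar recursion reduces $\ell$ exponentials to one, and a count of pairings handles that one. No representation theory, central limit theorem, or interpolation in $N$ is needed. The same bound holds for adaptive forward queries.
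\end{abstract}

\maketitle

\section{Introduction}

A Haar random unitary on $n$ qubits takes exponentially many gates, so applications rely on cheaper ensembles that imitate it. A \emph{unitary $k$-design} fools every observer who has $k$ copies of the unitary (see, e.g.,~\cite{BHH16}). A \emph{pseudorandom unitary} (PRU) fools every polynomial-time observer~\cite{JLS18}.

Chen, Bouland, Brand\~ao, Docter, Hayden, and Xu~\cite{CBB24} obtained both objects from their classical counterparts. Their main theorem turns a few random permutations into an ensemble that approximates exponentially many Haar moments. Designs with nearly linear cost in $k$ and parallel-secure PRUs follow by derandomizing the permutations. The proof of that theorem is long. It treats infinite dimension through asymptotic freeness, a Lindeberg argument, and the Ginibre ensemble. It then returns to dimension $N$ by polynomial interpolation, which requires a new orthonormal basis for the irreducible representations of the partition algebra.

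In this work we prove the same theorem, for the same ensemble and with better scaling, using linear algebra and one counting argument. The proof is self-contained and can be summarized as follows:
\begin{center}
\emph{All $k$ moments of the product are controlled by the collision probability of one factor.}
\end{center}

\subsection{Main results}

We first recall the ensemble of~\cite{CBB24}. A \emph{random phased permutation} is a matrix $\vZ=\vD_z\vS$, where $\vS$ is a uniform $N\times N$ permutation matrix and $\vD_z$ is an independent diagonal matrix of i.i.d.\ uniform phases $z_1,\dots,z_N$. From independent copies of $\vZ$, form
\begin{align}
\vA_m:=\frac{1}{\sqrt{2m}}\sum_{a=1}^m(\vZ_a+\vZ_a^{\dagger}),
\qquad
\vV:=\vZ_L\Big(\prod_{j=1}^{\ell}\e^{\ri\theta_m\vA_m^{(j)}}\Big)\vZ_R.
\label{eq:V}
\end{align}
Here the $\vA_m^{(j)}$ are copies of $\vA_m$, and all $\ell+2$ factors are independent. Let $v_m(\theta)$ be the coefficient of the empty word when $\e^{\ri\theta\vA_m}$ is expanded in reduced words in the $\vZ_a^{\pm1}$. As in~\cite{CBB24}, the angle $\theta_m$ is a zero of $v_m$, so it does not depend on $N$.

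For a random unitary $\vW$, write $\CN_{2k,\vW}[\bm{\rho}]:=\BE[\vW^{\otimes k}\bm{\rho}\,\vW^{\dagger\otimes k}]$. Throughout, $\vU$ is Haar random. We call $\vW$ an \emph{$\epsilon$-approximate $k$-design} if $\|\CN_{2k,\vW}-\CN_{2k,\vU}\|_{\diamond}\le\epsilon$.

\begin{thm}[Designs from sparse exponentials]\label{thm:main}
For each $m\ge1$, the function $v_m$ has a smallest positive zero $\theta_m$, and $\theta_m<\pi/\sqrt2$. With this angle, for all $N\ge2$ and $k,\ell\ge1$,
\begin{align}
\|\CN_{2k,\vV}-\CN_{2k,\vU}\|_{\diamond}\le k(k-1)\left(\frac{1}{(2m)^{\ell}}+\frac{C}{N}\right),
\label{eq:main}
\end{align}
where $C$ is an absolute constant.
\end{thm}

For $N=2^n$, this implies the bound
\begin{align}
\CO\left(\frac{k^8\ell^8(m^4n^8+n^8)}{N}+\frac{k^4}{m^{\ell}}\right)
\label{eq:old}
\end{align}
of~\cite[Theorem I.3]{CBB24} over its whole range of parameters. Unlike~\eqref{eq:old}, it is also informative for $m=1$. Our constant is explicit but large ($C=2\cdot10^{21}$ works), and we have not optimized it. Any other bounded choice of zeros $\theta_m$ changes only $C$.

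It was conjectured in~\cite{CBB24} that $\vV$ also withstands adaptive queries. For forward queries, this takes one more trace computation.

\begin{prop}[Adaptive queries]\label{prop:adaptive}
In the setting of Theorem~\ref{thm:main}, consider a quantum algorithm that makes $k$ adaptive queries to a unitary (uncontrolled, and with no access to the inverse). The trace norm of the difference between its average outputs for $\vV$ and for $\vU$ is at most the right side of~\eqref{eq:main}.
\end{prop}

The two applications in~\cite{CBB24} then follow by the substitutions made there.

\begin{cor}[Efficient designs and PRUs]\label{cor:apps}
Let $N=2^n$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c>0$ such that, for $k\le c\sqrt N$ and $0<\epsilon<1$, an $\epsilon$-approximate $k$-design can be implemented with ancillas and $k\cdot\mathrm{poly}(n,\log(1/\epsilon))$ one- and two-qubit gates.
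\item[(b)] If quantum-secure one-way functions exist, then~\eqref{eq:V} with $m=1$, $\ell=n$, and pseudorandom permutations and phases is a PRU against adaptive forward queries, and in particular against parallel queries.
\end{enumerate}
\end{cor}

\subsection{Proof idea}

Apply $\vW\otimes\vW$ to two registers and measure both in the computational basis. The largest probability of equal outcomes, over all input states, is the \emph{collision parameter}
\begin{align}
\kappa(\vW):=\big\|\BE[\vW^{\dagger\otimes2}\,\vPi\,\vW^{\otimes2}]\big\|,
\qquad \vPi:=\sum_{y=1}^N\ket{yy}\bra{yy}.
\end{align}
Let $\vE:=\e^{\ri\theta_m\vA_m}$, let $\vE_1,\dots,\vE_\ell$ be independent copies of it, and put $q:=\BE\sum_y|\bra y\vE\ket1|^4$. The proof consists of three inequalities:
\begin{align}
\|\CN_{2k,\vZ\vW}-\CN_{2k,\vU}\|_{\diamond}&\le k(k-1)\,\kappa(\vW),\tag{Lemma~\ref{lem:lift}}\\
\kappa(\vE_1\cdots\vE_\ell)&\le q^{\ell}+\frac{2}{N-1},\tag{Lemma~\ref{lem:product}}\\
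q&\le\frac1{2m}+\CO\Big(\frac1N\Big).\tag{Lemma~\ref{lem:single}}
\end{align}

The first holds because both channels contain the same channel as a mixture component, with weight $1-\binom k2\kappa(\vW)$. We never compute a Haar integral. The second holds because symmetry leaves only one free parameter in the two-copy average of $\vPi$.

For the third, we expand $\vE$ into strings of letters $\vZ_a^{\pm1}$. Inequivalent strings rarely send $1$ to the same point. A plain union bound is still too weak, since the Taylor coefficients have total absolute weight $\e^{\Theta(\sqrt m)}$. However, the random phases remove every term whose letters cannot be paired with their inverses, and the remaining terms have total weight $\CO(1)$ uniformly in $m$. This observation takes the place of the large-$N$ interpolation.

\subsection{Road map}

Sections~\ref{sec:notation} and~\ref{sec:prelim} fix notation and collect standard facts. Section~\ref{sec:lemmas} proves the first two inequalities. Section~\ref{sec:proof} proves the third and deduces Theorem~\ref{thm:main}. The appendices prove Proposition~\ref{prop:adaptive} and Corollary~\ref{cor:apps}; the theorem does not depend on them.

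\subsection{Related work}

We know of no proof of~\eqref{eq:old} for this ensemble other than the original one. We keep three of its ideas: the expansion into words, the choice of angle, and the symmetry bound on the weights. They are reproved in Lemma~\ref{lem:free}.

Shorter analyses are known for a different ensemble, the product $PFC$ of a random permutation, random signs, and a random Clifford. Metger, Poremba, Sinha, and Yuen~\cite{MPSY24} introduced it, together with the idea that a phased permutation acts like a Haar unitary on tuples of distinct labels. Raza, Eisert, and Fefferman~\cite{REF26} studied the parameter $\kappa$ under the name \emph{entangled anticoncentration}, and noted that any ensemble with small $\kappa$ can replace the Clifford. That route uses Schur--Weyl duality and loses a square root, so it does not give the rate~\eqref{eq:old}. Ma and Huang~\cite{MH24} proved adaptive security of $PFC$ with error $\CO(k^2/N)$ by means of their path-recording oracle. Cui, Schuster, Brand\~ao, and Huang~\cite{CSBH25} gave a short alternative proof that compares with the Haar twirl on distinct tuples. Foxman et al.~\cite{FLM26} showed that the signs can be dropped.

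Lemma~\ref{lem:lift} is a condensed form of the Ma--Huang argument, and we claim no novelty for the principle behind it. Our matrix $\vJ_\star$ is the Choi matrix of $k$ calls to their oracle with the record discarded. The use of its right invariance is theirs, as is the idea of treating the Haar measure as one more ensemble of the form $\vZ\vW$. Phrasing the argument as an inequality between Choi matrices removes the purified oracle, the relation states, and the compression isometry.

Our main contribution is the reduction of the ensemble~\eqref{eq:V} to this principle, through Lemmas~\ref{lem:product} and~\ref{lem:single}. The tools used there are classical. Two-copy recursions appear, for example, in~\cite{NHMW17}. The exposure argument in Lemma~\ref{lem:fixed} goes back to Broder and Shamir~\cite{BS87}, and the count of pairings is the usual one behind Khintchine's inequality.

\section{Notation}\label{sec:notation}

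Matrices are bold. We write $\vB^T,\vB^*,\vB^{\dagger}$ for the transpose, entrywise conjugate, and adjoint, $\|\cdot\|$ for the operator norm, and $\succeq$ for the positive semidefinite order. A tuple $x\in[N]^k$ is \emph{distinct} if no two of its entries are equal.
\begin{align*}
(N)_k&:=N(N-1)\cdots(N-k+1) &&\text{the number of distinct tuples}\\
\vLam&:=\textstyle\sum_{x\text{ distinct}}\ket x\bra x &&\text{the projector onto their span in }(\BC^N)^{\otimes k}\\
\vR_\sigma\ket x&:=\ket{\sigma x} &&\text{reordering of the $k$ registers by }\sigma\in S_k
\end{align*}
Each $\vR_\sigma$ commutes with $\vLam$ and with every tensor power $\vW^{\otimes k}$.

The \emph{letters} are the $2m$ symbols $s_1^{\pm1},\dots,s_m^{\pm1}$. A \emph{string} $u$ is a finite sequence of letters, of length $|u|$. Cancelling adjacent inverse letters turns it into a \emph{reduced word} $[u]$. The reduced words form the free group $F_m$, whose identity is the empty word $\varnothing$. Substituting $\vZ_a=\vD_{z^{(a)}}\vS_a$ for $s_a$ in $u$ gives a phased permutation $\vZ_u$, with underlying permutation $\vS_u$. Both depend only on $[u]$.

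\section{Preliminaries}\label{sec:prelim}

\subsection{Choi matrices}

For a matrix $\vB$, let $|\vB):=\sum_{y,x}B_{yx}\ket y\otimes\ket x$, so that $|\vB\vB')=(\vI\otimes\vB'^{\,T})|\vB)$. The Choi matrix of $\CN_{2k,\vW}$ is
\begin{align}
\vJ_{\vW}:=\BE\,|\vW^{\otimes k})(\vW^{\otimes k}|,
\qquad
\bra{y,x}\vJ_{\vW}\ket{y',x'}=\BE\prod_{i=1}^kW_{y_ix_i}W^*_{y'_ix'_i}.
\label{eq:choi}
\end{align}
A matrix is the Choi matrix of a channel exactly when it is positive semidefinite and its partial trace over the first factor is $\vI$. Every channel has diamond norm $1$. We will also use that a product of commuting positive semidefinite matrices is positive semidefinite.

\subsection{Fixed points of words}

\begin{lem}[Words rarely fix a point]\label{lem:fixed}
If $g$ is a reduced word of length $t\ge1$, then $\vS_g$ fixes the point $1$ with probability at most $t(t+1)/(2N)$.
\end{lem}

\begin{proof}
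Apply the letters one at a time to get a path $1=x_0,x_1,\dots,x_t$, revealing values of the permutations only as needed. Suppose $x_0,\dots,x_{i-1}$ are all different. Then step $i-1$ is the only earlier step that touches $x_{i-1}$, and step $i$ does not undo it because $g$ is reduced. So step $i$ asks for an unrevealed value. This value is uniform on $[N]$ minus $j$ already used values, all of which lie in $\{x_0,\dots,x_{i-1}\}$. Hence $x_i$ repeats an earlier point with probability $(i-j)/(N-j)\le i/N$. If $x_t=1$, then a first repetition occurs at some step $i\le t$. Sum over $i$.
\end{proof}

\section{Key lemmas}\label{sec:lemmas}

\subsection{From $k$ copies to two}

If $\vW'$ is any random unitary independent of $\vW$, then
\begin{align}
\kappa(\vW\vW')\le\kappa(\vW).
\label{eq:mono}
\end{align}
To see this, conjugate the inequality $\BE[\vW^{\dagger\otimes2}\vPi\vW^{\otimes2}]\preceq\kappa(\vW)\vI$ by $\vW'^{\otimes2}$ and average.

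\begin{lem}[Few collisions give a design]\label{lem:lift}
Let $\vW$ be any random unitary, and let $\vZ$ be an independent random phased permutation. Then
\begin{align}
\|\CN_{2k,\vZ\vW}-\CN_{2k,\vU}\|_{\diamond}\le k(k-1)\,\kappa(\vW).
\end{align}
\end{lem}

\begin{proof}
Put $\delta:=\binom k2\kappa(\vW)$. We may assume $\delta<1$, since the claim is otherwise trivial. Let $\vPi_{ij}$ denote $\vPi$ on registers $i,j$. The union bound $\vI-\vLam\preceq\sum_{i<j}\vPi_{ij}$ gives
\begin{align}
\vK:=\BE[\vW^{\dagger\otimes k}\vLam\vW^{\otimes k}]\succeq(1-\delta)\vI.
\label{eq:K}
\end{align}
In particular $\vLam\neq0$, so $k\le N$ and we can define
\begin{align}
\vJ_\star:=\frac1{(N)_k}\sum_{\sigma\in S_k}\vR_\sigma\vLam\otimes\vR_\sigma.
\label{eq:Jstar}
\end{align}
This is the Choi matrix of a channel $\CN_\star$. Indeed, it is a positive multiple of the product of the commuting projectors $\frac1{k!}\sum_\sigma\vR_\sigma\otimes\vR_\sigma$ and $\vLam\otimes\vI$. Its partial trace is $\vI$ because $\tr[\vR_\sigma\vLam]$ equals $(N)_k$ for $\sigma=\mathrm{id}$ and zero otherwise.

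\textbf{Step 1: $\vJ_{\vZ}$ and $\vJ_\star$ agree on distinct inputs.}
We have $Z_{yx}=z_y\mathbf 1[\pi(x)=y]$ for a uniform permutation $\pi$. Consider the entry~\eqref{eq:choi} of $\vJ_{\vZ}$ with $x'$ distinct. The product vanishes unless $\pi(x)=y$ and $\pi(x')=y'$, so $y'$ must be distinct. The phases are independent with mean zero, so each $y'_i$ must also occur in $y$. Thus $y=\sigma y'$ for a unique $\sigma$, and then $x=\sigma x'$. In that case the phases cancel, and the entry is $\Pr[\pi(x')=y']=1/(N)_k$. These are also the entries of $\vJ_\star$, so
\begin{align}
\vJ_{\vZ}(\vI\otimes\vLam)=\vJ_\star(\vI\otimes\vLam).
\end{align}
The right side is Hermitian. Therefore $\vJ_{\vZ}\succeq0$ commutes with the projector $\vI\otimes\vLam$, and
\begin{align}
\vJ_{\vZ}\succeq\vJ_\star(\vI\otimes\vLam).
\label{eq:JZ}
\end{align}

\textbf{Step 2: Averaging over $\vW$.}
Conjugate~\eqref{eq:JZ} by $\vI\otimes(\vW^T)^{\otimes k}$, which commutes with $\vJ_\star$, and take expectations:
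\begin{align}
\vJ_{\vZ\vW}\succeq\vJ_\star(\vI\otimes\vK^*)\succeq(1-\delta)\vJ_\star.
\label{eq:minor}
\end{align}
The second inequality holds because $\vI\otimes(\vK^*-(1-\delta)\vI)$ commutes with $\vJ_\star$ and is positive semidefinite by~\eqref{eq:K}.

\textbf{Step 3: The Haar measure obeys the same inequality.}
Take $\vU$ independent of $\vZ$ and $\vW$. Then $\vZ(\vW\vU)$ is Haar random, and $\kappa(\vW\vU)\le\kappa(\vW)$ by~\eqref{eq:mono}. Applying~\eqref{eq:minor} to $\vW\vU$ gives
\begin{align}
\vJ_{\vU}\succeq(1-\delta)\vJ_\star.
\label{eq:minorHaar}
\end{align}
So each of $\CN_{2k,\vZ\vW}$ and $\CN_{2k,\vU}$ equals $(1-\delta)\CN_\star$ plus $\delta$ times a channel. Their distance is at most $2\delta$.
\end{proof}

The proof is unchanged if the phases are random signs. Since an exact $2$-design has $\kappa=2/(N+1)$, the lemma also contains the $\CO(k^2/N)$ bound for $PFC$.

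\subsection{From $\ell$ factors to one}

\begin{lem}[Collisions decay geometrically]\label{lem:product}
Let $N\ge2$. Let $\vE$ be a random unitary such that $\vQ^{\dagger}\vE\vQ$ has the same law as $\vE$ for every fixed phased permutation $\vQ$. Put $q:=\BE\sum_y|\bra y\vE\ket1|^4$. Then independent copies of $\vE$ satisfy
\begin{align}
\kappa(\vE_1\cdots\vE_\ell)\le q^{\ell}+\frac2{N-1}.
\end{align}
\end{lem}

\begin{proof}
The map $\Phi[\vB]:=\BE[\vE^{\dagger\otimes2}\vB\vE^{\otimes2}]$ preserves the order $\succeq$ and fixes $\vI$. We must bound $\|\Phi^{\ell}[\vPi]\|$.

Like $\vPi$, the matrix $\Phi[\vPi]$ has trace $N$, is supported on the symmetric subspace, and commutes with every $\vQ^{\otimes2}$. The symmetric subspace has the orthogonal basis consisting of the vectors $\ket{xx}$ and $\ket{xx'}+\ket{x'x}$ for $x<x'$. The matrix $\vD_z^{\otimes2}$ multiplies these vectors by the pairwise different monomials $z_x^2$ and $z_xz_{x'}$, so $\Phi[\vPi]$ is diagonal in this basis. By permutation symmetry, it has one eigenvalue on the $N$ vectors of the first kind and one on the $\binom N2$ vectors of the second kind. The first is $\bra{11}\Phi[\vPi]\ket{11}=q\in[0,1]$. The trace forces the second to be $(1-q)\beta$, where $\beta:=2/(N-1)$. Hence
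\begin{align}
\Phi[\vPi]\preceq q\,\vPi+(1-q)\beta\,\vI.
\end{align}
By induction, $0\preceq\Phi^{\ell}[\vPi]\preceq q^{\ell}\,\vPi+(1-q^{\ell})\beta\,\vI$.
\end{proof}

\section{Proof of main result}\label{sec:proof}

It remains to estimate the number $q$ for one exponential. We do this first on the free group and then in dimension $N$.

\subsection{One exponential on the free group}

The Taylor series of the exponential is an absolutely convergent sum over strings,
\begin{align}
\e^{\ri\theta\vA_m}=\sum_uc(u)\vZ_u,
\qquad
c(u):=\frac1{|u|!}\Big(\frac{\ri\theta}{\sqrt{2m}}\Big)^{|u|}.
\label{eq:taylor}
\end{align}
Define a bounded self-adjoint operator on $\ell^2(F_m)$ by $\vA_{\rm free}\ket g:=(2m)^{-1/2}\sum_s\ket{sg}$, where $s$ runs over the letters. The total coefficient of a reduced word $g$ in~\eqref{eq:taylor} is
\begin{align}
w_g:=\sum_{u:\,[u]=g}c(u)=\bra g\e^{\ri\theta\vA_{\rm free}}\ket\varnothing,
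\qquad\text{and}\qquad v_m(\theta)=w_\varnothing.
\end{align}

\begin{lem}[The angle and the weights]\label{lem:free}
The function $v_m$ has a smallest positive zero $\theta_m<\pi/\sqrt2$. At any real zero of $v_m$, we have $\sum_g|w_g|^4\le1/(2m)$.
\end{lem}

\begin{proof}
Unitarity gives $\sum_g|w_g|^2=1$. The weights are unchanged when the generators are permuted or replaced by their inverses. These symmetries can turn the first letter of a word $g\ne\varnothing$ into any of the $2m$ letters, so $|w_g|^2\le1/(2m)$. When $w_\varnothing=0$, the second claim follows.

No string of odd length reduces to $\varnothing$. Thus $v_m(\theta)=\bra\varnothing\cos(\theta\vA_{\rm free})\ket\varnothing$ is real and continuous, with $v_m(0)=1$. It suffices to show that $v_m(\pi/\sqrt2)<0$. We use the inequality
\begin{align}
|\cos(\pi t/2)|\le|1-t^2|\qquad(t\in\mathbb R).
\end{align}
For $0\le t\le1$, it follows from $\cos(\pi t/2)=1-2\sin^2(\pi t/4)$ and the concavity bound $\sin(\pi t/4)\ge t/\sqrt2$. For $t\ge1$, we have $|\cos(\pi t/2)|\le\frac\pi2(t-1)\le t^2-1$. Taking $t=x/\sqrt2$ and doubling the angle gives $\cos(\pi x/\sqrt2)\le2(1-x^2/2)^2-1$.

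There are $2m(2m-1)$ reduced words of length two, so $\vA_{\rm free}^2\ket\varnothing=\ket\varnothing+\ket\xi$ with $\ket\xi\perp\ket\varnothing$ and $\|\ket\xi\|^2=1-\frac1{2m}$. By the spectral theorem,
\begin{equation*}
v_m(\pi/\sqrt2)\le2\big\|(\vI-\tfrac12\vA_{\rm free}^2)\ket\varnothing\big\|^2-1
=\tfrac12\big\|\ket\varnothing-\ket\xi\big\|^2-1=-\frac1{4m}<0.\qedhere
\end{equation*}
\end{proof}

\subsection{One exponential at finite $N$}

\begin{lem}[Collision probability of one exponential]\label{lem:single}
Let $\theta$ be a real zero of $v_m$, and put $\lambda:=8\theta^2$. For every $N$,
\begin{align}
q:=\BE\sum_y\big|\bra y\e^{\ri\theta\vA_m}\ket1\big|^4\le\frac1{2m}+\frac{\lambda(2\lambda+3)\e^{\lambda}}{N}.
\end{align}
\end{lem}

\begin{proof}
Inserting~\eqref{eq:taylor} four times gives an absolutely convergent sum over quadruples of strings $\vec u=(u_1,u_2,u_3,u_4)$:
\begin{align}
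q&=\sum_{\vec u}c(u_1)c(u_2)c(u_3)^*c(u_4)^*\;\BE X(\vec u),\\
X(\vec u)&:=\sum_y\bra y\vZ_{u_1}\ket1\,\bra y\vZ_{u_2}\ket1\,\bra y\vZ_{u_3}\ket1^*\,\bra y\vZ_{u_4}\ket1^*.
\end{align}
Each $\vZ_{u_i}\ket1$ is a basis vector times a phase. So $|X|=1$ if the four permutations $\vS_{u_i}$ send $1$ to the same point, and $X=0$ otherwise.

If $[u_1]=[u_2]=[u_3]=[u_4]$, then $X=1$. These quadruples contribute exactly $\sum_g|w_g|^4$, which is at most $1/(2m)$ by Lemma~\ref{lem:free}. We now bound the others.

\textbf{Step 1: Few quadruples survive the phases.}
Multiplying $\vZ_a$ by a fixed phase $\zeta$ preserves its law. It also multiplies $X$ by $\zeta^p$, where $p$ is the total exponent of $s_a$ in the concatenated string $u_1u_2u_3^{-1}u_4^{-1}$. Hence $\BE X=0$ unless this string has even length $2r$ and its positions can be split into pairs that carry mutually inverse letters. Such a string is determined by a pairing and one letter per pair, so there are at most $(2r-1)!!\,(2m)^r$ of them. The string and the lengths $t_i=|u_i|$ determine $\vec u$. The surviving quadruples of total length $2r$ therefore have total weight
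\begin{align}
\sum_{\vec u}\prod_{i=1}^4|c(u_i)|
\le(2r-1)!!\,(2m)^r\sum_{t_1+\dots+t_4=2r}\frac{\theta^{2r}(2m)^{-r}}{t_1!\,t_2!\,t_3!\,t_4!}
=\frac{(2r-1)!!\,(4\theta)^{2r}}{(2r)!}=\frac{\lambda^r}{r!}.
\end{align}

\textbf{Step 2: Each remaining survivor is small.}
Suppose $\vec u$ has total length $2r$, and fix $i,j$ with $[u_i]\ne[u_j]$. Then $g=[u_i^{-1}u_j]$ is a nonempty reduced word of length at most $2r$, and $X=0$ unless $\vS_g$ fixes $1$. Lemma~\ref{lem:fixed} gives $|\BE X|\le r(2r+1)/N$.

Combining the two steps,
\begin{equation*}
q\le\frac1{2m}+\frac1N\sum_{r\ge1}r(2r+1)\frac{\lambda^r}{r!}=\frac1{2m}+\frac{\lambda(2\lambda+3)\e^{\lambda}}N.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Lemma~\ref{lem:free} provides the angle $\theta_m<\pi/\sqrt2$. The law of each $\vZ_a$ is invariant under conjugation by a fixed phased permutation, and so is the law of $\vE=\e^{\ri\theta_m\vA_m}$. Apply Lemma~\ref{lem:lift} with $\vZ=\vZ_L$ and $\vW=\vE_1\cdots\vE_\ell\vZ_R$, then~\eqref{eq:mono}, and then Lemma~\ref{lem:product}:
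\begin{align}
\|\CN_{2k,\vV}-\CN_{2k,\vU}\|_{\diamond}\le k(k-1)\,\kappa(\vE_1\cdots\vE_\ell)\le k(k-1)\Big(q^{\ell}+\frac2{N-1}\Big).
\end{align}
By Lemma~\ref{lem:single}, $q\le\frac1{2m}+\frac{C_0}N$ with $C_0:=4\pi^2(8\pi^2+3)\e^{4\pi^2}$. We claim that
\begin{align}
q^{\ell}\le(2m)^{-\ell}+\frac{4C_0}N.
\end{align}
If $N<4C_0$, this holds because $q\le1$. Otherwise $\frac1{2m}+\frac{C_0}N\le\frac34$, and on $[0,\frac34]$ the function $x^{\ell}$ has derivative at most $\ell(3/4)^{\ell-1}\le2$. This proves the claim. Since $2/(N-1)\le4/N$, the theorem holds with $C=4C_0+4$.
\end{proof}

\appendix

\section{Adaptive queries}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
It suffices to prove the bound $2\delta$ of Lemma~\ref{lem:lift} for adaptive algorithms, again with $\delta<1$. After purification, the algorithm starts in a state $\ket\psi$ and applies a fixed unitary $\vB_i$ after query $i$. Define a linear map $\vL$ by
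\begin{align}
\vL\ket{y,x}:=\ket{\phi_{y,x}}:=\vB_k(\ket{y_k}\bra{x_k}\otimes\vI)\cdots\vB_1(\ket{y_1}\bra{x_1}\otimes\vI)\ket\psi.
\end{align}
With oracle $\vV$, the final state is $\vL|\vV^{\otimes k})$, so the average output is $\vL\vJ_{\vV}\vL^{\dagger}$. By~\eqref{eq:minor} and~\eqref{eq:minorHaar}, both average outputs dominate $(1-\delta)\vL\vJ_\star\vL^{\dagger}$. If $\vL\vJ_\star\vL^{\dagger}$ has trace $1$, then both remainders are positive semidefinite with trace $\delta$, and we are done.

By~\eqref{eq:Jstar}, this trace is
\begin{align}
\tau_k=\frac1{(N)_k}\sum_{\sigma\in S_k}\;\sum_{y\text{ distinct}}\;\sum_{x\in[N]^k}\langle\phi_{y,x}|\phi_{\sigma y,\sigma x}\rangle.
\end{align}
In each inner product, $\vB_k$ cancels and leaves the factor $\langle y_k|(\sigma y)_k\rangle$. Since $y$ is distinct, only permutations $\sigma$ that fix $k$ contribute. For these, the sum over $x_k$ gives $\sum_{x_k}\ket{x_k}\bra{x_k}=\vI$, and the sum over $y_k$ gives the factor $N-k+1$. What remains is the same expression for the first $k-1$ queries. Hence $\tau_k=\tau_{k-1}=\dots=\tau_0=1$.
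\end{proof}

\section{Designs and PRUs from classical pseudorandomness}

The substitutions in this appendix follow~\cite{CBB24}, with amplification by repetition as in~\cite{MPSY24}. They rely on the following known results.
\begin{enumerate}
\item[(i)] For any unitary $\vZ$ and bounded $\theta$, the unitary $\e^{\ri\theta(\vZ+\vZ^{\dagger})/\sqrt2}$ can be implemented to error $\eta\le1/2$ with $\CO(\log(1/\eta))$ gates and controlled calls to $\vZ^{\pm1}$. The circuit does not otherwise depend on $\vZ$~\cite{GSLW19}.
\item[(ii)] There are $\gamma$-approximate $t$-wise independent permutations of $\{0,1\}^n$ that can be computed, along with their inverses, by circuits of size $\mathrm{poly}(n)(t+\log(1/\gamma))$~\cite{Kas07,CHH24}. (For $t>N-2$, use a lookup table.) Any $\gamma$-approximate $t$-wise independent distribution is within total variation distance $\CO(\gamma N^{4t})$ of an exactly $t$-wise independent one~\cite{AL13}.
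\item[(iii)] There are $t$-wise independent functions $\{0,1\}^n\to\{0,1\}^b$ with circuits of size $t\cdot\mathrm{poly}(n,b)$~\cite{WC81}.
\item[(iv)] Quantum-secure one-way functions yield pseudorandom functions and permutations that are secure against superposition queries, including inverse queries to the permutation~\cite{Zha12,Zha16}.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:apps}]
(a) Take $m=1$, $\ell=\lceil\log_2(4k^2)\rceil$, and $c=(4C)^{-1/2}$. Theorem~\ref{thm:main} gives error at most $1/2$. Invariance of the Haar measure implies
\begin{align}
\CN_{2k,\vV}^{\,p}-\CN_{2k,\vU}=(\CN_{2k,\vV}-\CN_{2k,\vU})^p.
\end{align}
So a product of $p=\lceil\log_2(2/\epsilon)\rceil$ independent copies of $\vV$ has error at most $\epsilon/2$. It has $M=p(\ell+2)$ factors, each built from one phased permutation.

Put $\eta=\epsilon/(8kM)$. Round the phases to $b=\CO(\log(1/\eta))$ bits and use (i), so that each factor is implemented to error $\eta$. This changes the $k$-fold channel by at most $2kM\eta=\epsilon/4$.

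The $k$ copies of the circuit call each permutation $\pi^{\pm1}$ and each phase function $f$ at most $T=\CO(k\log(1/\eta))$ times. For each $\pi$ and $f$, the entries of the channel are thus polynomials of degree at most $2T$ in the indicators $\mathbf 1[\pi(x)=y]$, and likewise in the indicators $\mathbf 1[f(x)=v]$. Their averages are unchanged if $\pi$ and $f$ are exactly $2T$-wise independent. Use (iii) for the functions. Use (ii) for the permutations, with $\gamma$ a small constant times $\epsilon N^{-8T}/M$, at a further cost of $\epsilon/4$. One copy of the circuit makes $\CO(M\log(1/\eta))$ calls, each of size $T\cdot\mathrm{poly}(n,\log(1/\epsilon))$. Since $\log_2k\le n$, the total is $k\cdot\mathrm{poly}(n,\log(1/\epsilon))$.

(b) Use $n$-bit phases and the primitives in (iv). By (i), the resulting unitary can be implemented in polynomial time to exponentially small error. A polynomial-time distinguisher can therefore be simulated with oracle access to the $n+2$ permutations and $n+2$ functions. Replacing these one at a time by truly random ones changes its acceptance probability negligibly. So does passing from $n$-bit phases to continuous phases. Proposition~\ref{prop:adaptive} bounds the remaining advantage by $\CO(k^2/2^n)$, which is negligible for $k=\mathrm{poly}(n)$ queries.
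\end{proof}

\end{document}
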